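# The Exact Convergence Region of Momentum Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum federated learning (MFL) runs $\tau$ heavy-ball steps at each node and then averages both the models and the momenta. Existing analyses give only sufficient conditions for its convergence. In this paper, we determine when the averaging itself destroys convergence. Let $\eta$ be the step size, $\gamma$ the momentum factor and $\beta$ the smoothness constant, with $\eta\beta\le1+\gamma$. We prove that MFL converges on all strongly convex quadratic losses if and only if one explicit polynomial of degree $\tau-1$ is nonnegative on $[0,\eta\beta]$. The dimension, the number of nodes and the Hessians are arbitrary. It follows that all $\tau$ and all $\eta\beta<1$ are safe exactly when $\gamma\le(\sqrt5-1)/2$, and that divergence can occur for intermediate $\tau$ while small and large $\tau$ are safe. The threshold on $\eta\beta$ that protects every $\tau$ is asymptotically $6.80(1-\gamma)^2$ for quadratic losses. For general smooth strongly convex losses it is exactly $2(1-\gamma)^2/(1+\gamma)$.

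## I. Introduction

Federated learning (FL) trains a model on data that remain at the edge nodes [1]. To save communication, each node takes several gradient steps before a server averages the models. Since momentum gradient descent (MGD) accelerates centralized training [2], it is natural to use it for these local steps. The MFL design of Liu, Chen, Chen and Zhang [3] does so, and it averages the momenta together with the models. A stochastic version of the same iteration was analyzed in [4].

The work in [3] bounds the gap between MFL and centralized MGD by a function that grows exponentially in $\tau$. It then derives a convergence bound under conditions on the trajectory, such as an acute angle between momentum and gradient. The work in [4] restricts both the step size and $\tau$. The work in [5] proves contraction between nodes that sample the same distribution. These results leave open whether such restrictions reflect a real failure of the algorithm.

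Exact answers are known for neighboring methods. For centralized MGD, cycles were constructed in [6], [7], and an exact convergence criterion was given in [8]. For local stochastic gradient steps with momentum at the server, an exact mean-square stability condition was derived in [9]. We know of no exact condition for averaged local momentum.

Motivated by this gap, we ask: *for which $(\eta,\gamma,\tau)$ does MFL converge however the data are distributed?* The contributions are as follows.

- *Exact criterion for quadratic losses:* Run MGD from rest at $w=1$ on a scalar quadratic with minimizer $0$, and add up the first $\tau$ iterates. For $\eta\beta\le1+\gamma$, MFL always converges if and only if this sum is nonnegative for every curvature up to $\beta$. The Hessians need not commute. A weighted sum decides when MFL keeps the centralized rate.
- *Exact threshold for general losses:* MFL converges for every $\tau$ when $\eta\beta<2(1-\gamma)^2/(1+\gamma)$. Above this value it can cycle, even if the local losses differ only by a linear term.
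- *Comparison with FL:* We derive the golden-ratio momentum threshold, the constant $6.80$, and the window of unsafe $\tau$.

Section II gives the system model, and Section III reviews existing results. Section IV puts one round of MFL in a normal form. Section V contains the convergence analysis, and Section VI compares FL with MFL. Section VII gives an example, and Section VIII concludes.

## II. System Model

There are $N$ nodes with weights $p_i>0$, where $\sum_ip_i=1$. Node $i$ has a $\beta$-smooth, strongly convex loss $F_i:\mathbb R^n\to\mathbb R$. We call these data a *federation*. It is *quadratic* if every $F_i$ has a constant Hessian $Q_i$.

Fix $\eta>0$, $0<\gamma<1$ and an integer $\tau\ge1$. We write $v=-\eta d$, where $d$ is the momentum parameter of [3]. In each round, all nodes start from the same state $(w,v)$.

*1) Local update:* Node $i$ performs $\tau$ times
$$v\leftarrow\gamma v-\eta\nabla F_i(w),\qquad w\leftarrow w+v. \tag{1}$$

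*2) Global aggregation:* The server averages the resulting states with weights $p_i$.

**Definition 1 (Safe parameters).** The triple $(\eta\beta,\gamma,\tau)$ is *safe* for a class of federations if the aggregated states converge for every federation in the class and every initial state.

As in FL, heterogeneity can move the limit away from the minimizer of $\sum_ip_iF_i$. If the $F_i$ share a minimizer $w^*$, then $(w^*,0)$ is a fixed point, and it is the limit in all our convergence results.

## III. Existing Solutions

### A. Centralized MGD

MGD converges on all quadratics exactly when $\eta\beta<2(1+\gamma)$ [2]. On general smooth strongly convex losses, $\eta\beta<2(1-\gamma)$ is sufficient [10].

### B. FL

For $\gamma=0$ and $\eta\beta<2$, every local step is a Euclidean contraction. Compositions and averages of contractions are contractions, so FL converges for every $\tau$.

### C. MFL

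The bound in [3] assumes $\eta\beta<1$ together with its trajectory conditions. The stationarity guarantee in [4, Theorem 1], which also covers nonconvex and stochastic losses, assumes
$$\eta\beta\le\frac{(1-\gamma)^2}{1+\gamma},\qquad \tau\le\frac{1-\gamma}{6\eta\beta}.$$
Both analyses assume a bounded divergence between local and global gradients. We do not assume this.

## IV. Round Map of MFL

### A. Motivation

On a quadratic federation, one round is an affine map with linear part
$$R=\sum_ip_iM(\eta Q_i)^\tau,\qquad M(x)=\begin{pmatrix}1-x&\gamma\\-x&\gamma\end{pmatrix}.$$
Each summand can be stable while their average is not. A node with high curvature may end the round with momentum that points away from the minimizer. After aggregation, a node with low curvature follows this momentum almost without braking. Our main result shows that this two-node mechanism decides stability.

For $\lambda\in(\sqrt\gamma,1]$, define polynomials in $x$ by
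$$P_{-1}=1/\lambda,\qquad P_0=1,\qquad P_{j+1}=(1+\gamma-x)P_j-\gamma P_{j-1},$$
and put
$$S_\tau^\lambda(x)=\sum_{j=0}^{\tau-1}\lambda^{-j}P_j(x),\qquad x_\lambda=1+\gamma-\lambda-\gamma/\lambda .$$
We write $S_\tau=S_\tau^1$. For $\lambda=1$ we have $x_\lambda=0$, and the $P_j$ are the MGD iterates from rest.

### B. Normal Form

Let $t=(1+\gamma-x)/(2\sqrt\gamma)$, so that $x\le1+\gamma$ means $t\ge0$. With the Chebyshev polynomials $T_\tau$ and $U=U_{\tau-1}$, define
$$c=T_\tau(t),\qquad s_1=\frac{(1+t)U(t)}{2\tau},\qquad s_2=2\tau(1-t)U(t).$$
Let $w^-=w-v$. In the coordinates $w\pm\sqrt\gamma\,w^-$, the matrix $M(x)$ becomes $\sqrt\gamma\left(\begin{smallmatrix}t&t+1\\t-1&t\end{smallmatrix}\right)$. Hence, in the coordinates $X=w+\sqrt\gamma\,w^-$ and $Z=2\tau(w-\sqrt\gamma\,w^-)$, the matrix $\gamma^{-\tau/2}M(x)^\tau$ becomes
$$K=\begin{pmatrix}c&s_1\\-s_2&c\end{pmatrix},\qquad\det K=1 .$$
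For any $g>0$, the further change $y=gX+Z$, $q=gX-Z$ gives
$$K_g=\begin{pmatrix}\alpha_g^+&-b_g\\b_g&\alpha_g^-\end{pmatrix},\qquad \alpha_g^\pm=c\pm a_g,$$
where
$$a_g=\tfrac12(gs_1-s_2/g),\qquad b_g=\tfrac12(gs_1+s_2/g),\qquad b_g^2=1-\alpha_g^+\alpha_g^- .$$

These coordinates do not depend on the node. Let $\Theta_i=((1+\gamma)I-\eta Q_i)/(2\sqrt\gamma)$, and write $\bar f=\sum_ip_if(\Theta_i)$ for any function $f$ of $t$. Then $\gamma^{-\tau/2}R$ is similar to the block matrices $\bar K$ and $\bar K_g$, whose blocks are symmetric.

For $t=\cos\phi$ with $0<\phi\le\pi/2$, put $\psi=\tau\phi$ and $\omega=\omega(\psi)=2\tau\tan(\psi/2\tau)\ge\psi$. Then
$$c=\cos\psi,\quad s_1=\frac{\sin\psi}{\omega},\quad s_2=\omega\sin\psi,\quad a_g=\frac{\sin\psi}2\Big(\frac g\omega-\frac\omega g\Big). \tag{2}$$
For $t\ge1$, the functions $c$ and $a_g$ are increasing. At $t=1$ they equal $1$ and $g/2$.

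Finally, write $\lambda=\sqrt\gamma\,e^\sigma$ and set
$$t_*=\cosh\sigma,\qquad \ell=\tau\sigma,\qquad\rho=e^\ell,\qquad g_*=2\tau\tanh(\sigma/2)\le\ell .$$
The point $t_*$ corresponds to $x_\lambda$. There $s_1=\sinh\ell/g_*$ and $s_2=-g_*\sinh\ell$, so $K_{g_*}(t_*)=\operatorname{diag}(\rho,1/\rho)$.

**Lemma 1.** *We have*
$$\frac{\alpha^+_{g_*}(t)}{\rho}=1-\frac{(x-x_\lambda)\,S^\lambda_\tau(x)}{\lambda-\gamma/\lambda}. \tag{3}$$
*If $0\le t<t_*$ and $\alpha^+_{g_*}(t)\ge\rho$, then $t<1$, $\sin\psi<0$ and $\omega>g_*$. In particular, $b_{g_*}(t)<0$.*

*Proof.* For $g=g_*$, the coordinate $y$ is proportional to $w-(\gamma/\lambda)w^-$, and $q=0$ at $(w,w^-)=(1,1/\lambda)$. So $y_j=P_j-(\gamma/\lambda)P_{j-1}$ satisfies $y_\tau=\gamma^{\tau/2}\alpha_{g_*}^+y_0$. The recursion gives $y_{j+1}=\lambda y_j-(x-x_\lambda)P_j$, and summation yields (3).

On $[1,t_*)$, monotonicity gives $\alpha^+_{g_*}<\rho$. If $t<1$ and $\sin\psi\ge0$, then $\alpha^+_{g_*}\le1+\ell/2<\rho$. If $\sin\psi<0$ and $\omega\le g_*$, then $\alpha^+_{g_*}\le1$. ∎

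## V. Convergence Analysis

### A. Preliminaries

In this subsection, $\tau\ge2$ and $\mathcal I=[t_{\min},t_*]$ with $0\le t_{\min}\le1$. All $\Theta_i$ have spectrum in $\mathcal I\setminus\{t_*\}$. We aim to exclude eigenvalues of $\bar K$ from the circle $|z|=\rho$.

The first lemma compresses $\bar K_g$ to a $2\times2$ matrix. This is the idea behind the quadratic numerical range [11]; see [12] for enclosures of the non-real spectrum of such block matrices.

**Lemma 2 (Non-real eigenvalues).** *Let $z$ be non-real, with $|z|=\rho$ and $\operatorname{Re}z=\xi$. Suppose that some $g>0$ and $a_0\ge0$ satisfy*
$$(a_g-a_0)^2<(c-\xi)^2+(1-\rho^{-2})\,\Gamma\quad\text{on }\mathcal I,\qquad \Gamma:=\rho^2-\xi^2+a_0^2 . \tag{4}$$
*Then $z$ is not an eigenvalue of $\bar K$.*

**Lemma 3 (Real eigenvalues).** *Suppose that $\alpha^+_{g_*}\le\rho$ on $\mathcal I$, and that some $g,g'>0$ satisfy*
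$$\alpha_g^+>-\rho,\qquad\alpha_g^-<\rho,\qquad\alpha_{g'}^->-\rho\qquad\text{on }\mathcal I. \tag{5}$$
*Then neither $\rho$ nor $-\rho$ is an eigenvalue of $\bar K$.*

Both lemmas are proved in Appendix A. The central step is that one scalar inequality implies all of their hypotheses.

**Lemma 4.** *If $\alpha^+_{g_*}\le\rho$ on $\mathcal I$, then (5) can be satisfied, and (4) can be satisfied for every $\xi\in(-\rho,\rho)$.*

The proof is in Appendix B.

### B. Global Convergence on Quadratic Losses

**Proposition 1 (Exact criterion).** *Let $\eta\beta\le1+\gamma$. The triple $(\eta\beta,\gamma,\tau)$ is safe for quadratic federations if and only if*
$$S_\tau(x)\ge0\quad\text{for all }x\in[0,\eta\beta]. \tag{6}$$
*Under (6), MFL converges linearly to a unique fixed point. If (6) fails, there are two one-dimensional quadratic losses with a common minimizer $w^*$ on which MFL, with suitable weights, diverges exponentially from every state $(w,0)$ with $w\ne w^*$.*

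*Proof.* We argue for a general $\lambda$, and take $\lambda=1$ for this proposition.

**Sufficiency.** Suppose that $S_\tau^\lambda\ge0$ on $[x_\lambda,\eta\beta]$ and that all $\eta Q_i$ have spectrum in $(x_\lambda,\eta\beta]$. We show that $R$ has spectral radius less than $\lambda^\tau=\gamma^{\tau/2}\rho$.

For $\tau=1$, we have $R=M(\eta\sum_ip_iQ_i)$. The claim holds because both roots of $z^2-(1+\gamma-x)z+\gamma$ have modulus less than $\lambda$ for $x_\lambda<x\le1+\gamma$.

For $\tau\ge2$, take $t_{\min}=\min\{1,t(\eta\beta)\}$. Lemma 1 gives $\alpha^+_{g_*}\le\rho$ on $\mathcal I$. Replace each $\Theta_i$ by $(1-\vartheta)I+\vartheta\Theta_i$, where $0\le\vartheta\le1$. The spectra stay in $\mathcal I\setminus\{t_*\}$. By Lemmas 2–4, no eigenvalue of $\bar K$ ever has modulus $\rho$. At $\vartheta=0$ all eigenvalues equal $1<\rho$. By continuity, all have modulus less than $\rho$ at $\vartheta=1$.

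**Necessity.** Suppose that $S_\tau^\lambda(x_2)<0$ for some $x_2\in(x_\lambda,\eta\beta]$. By (3), the entry $\alpha=\alpha^+_{g_*}(t(x_2))$ exceeds $\rho$. Take two scalar nodes with minimizer $0$, curvatures $x_\lambda/\eta$ and $x_2/\eta$, and weights $1-\varepsilon$ and $\varepsilon$. Then $\bar K_{g_*}$ is a perturbation of $\operatorname{diag}(\rho,1/\rho)$. For small $\varepsilon>0$ it has the simple eigenvalue
$$\rho+\varepsilon(\alpha-\rho)+O(\varepsilon^2)>\rho,$$
with a left eigenvector close to $(1,0)$.

For $\lambda=1$, we raise the first curvature from $0$ to a small positive value, which preserves both facts. States with $v=0$ have $q=0$, so every nonzero such state excites the unstable eigenvalue. ∎

The same argument decides when heterogeneity costs nothing in rate.

**Proposition 2 (Centralized rate).** *Let $0<\eta\mu<(1-\sqrt\gamma)^2$ and $\eta\mu<\eta\beta\le1+\gamma$. Let $\lambda$ be the larger root of $z^2-(1+\gamma-\eta\mu)z+\gamma$, which is the worst-case rate of centralized MGD. The supremum of the spectral radius of $R$ over federations with $\mu I\preceq Q_i\preceq\beta I$ equals $\lambda^\tau$ if and only if $S_\tau^\lambda\ge0$ on $[\eta\mu,\eta\beta]$.*

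*Proof.* Here $x_\lambda=\eta\mu$, and a single node of curvature $\mu$ attains $\lambda^\tau$. The sufficiency argument extends by continuity to Hessians with eigenvalue $\mu$. The necessity argument applies as written. ∎

### C. Global Convergence on General Losses

For general losses, a node can meet a different Hessian at every local step. This lowers the threshold to
$$x_G(\gamma)=\frac{2(1-\gamma)^2}{1+\gamma}.$$

**Proposition 3 (General losses).**

1. *If $\eta\beta<x_G$, then MFL converges linearly to a unique fixed point for every $\tau$ and every federation.*
2. *If $\eta\beta>x_G+\frac{4\gamma}{1+\gamma}\big(1-\cos\frac\pi\tau\big)$, then MFL has an orbit of period two on some federation in $\mathbb R^3$. This federation has two equally weighted $C^\infty$ losses that differ by a linear function.*

The proof is in Appendix C. Thus the threshold for a given $\tau$ lies in $[x_G,\,x_G+\pi^2/\tau^2]$, and the threshold for all $\tau$ is exactly $x_G$. This is twice the step size allowed in [4], with no restriction on $\tau$. The example in part 2 has bounded gradient divergence.

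Part 1 is a contraction argument in the spirit of [5]. Its constant is the one given by the circle criterion, which was applied to centralized MGD in [6], [13]. Part 2 adapts the rotating cycles of [7], and it places prescribed Hessians along a trajectory as in the instability example of [14]. What is new here is that local drift makes the circle criterion necessary for MFL.

## VI. Comparison Between FL and MFL

FL is safe for every $\tau$ when $\eta\beta<2$. Let $x_Q(\gamma)$ be the supremum of the values $\eta\beta$ at which MFL is safe on quadratics for every $\tau$. Let $\nu_*\approx5.118$ be the unique positive solution of
$$\tfrac12\sqrt{1+\nu^2}\;e^{-(2\pi-\arctan\nu)/\nu}=1. \tag{7}$$

**Proposition 4 (Thresholds for all $\tau$).**

1. *MFL is safe on quadratics for all $\tau$ and all $\eta\beta<1$ if and only if $\gamma\le(\sqrt5-1)/2$.*
2. *As $\gamma\to1$, we have $x_Q(\gamma)/(1-\gamma)^2\to(1+\nu_*^2)/4\approx6.80$.*

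For general losses, Proposition 3 replaces the golden-ratio value in part 1 by $(5-\sqrt{17})/4\approx0.219$. Table I collects the step size thresholds.

**Table I. Thresholds on $\eta\beta$**

| Losses | FL, all $\tau$ | Centralized MGD | MFL, all $\tau$ |
|---|---|---|---|
| Quadratic | $2$ | $2(1+\gamma)$ | $\sim6.80(1-\gamma)^2$ |
| General | $2$ | at least $2(1-\gamma)$ | $2(1-\gamma)^2/(1+\gamma)$ |

The gap bound in [3] worsens steadily with $\tau$. Stability on quadratics behaves differently.

**Proposition 5 (Unsafe window).** *Let $(1-\gamma)^2/(1+\gamma)\le\eta\beta\le1+\gamma$, and put*
$$\phi=\arccos\frac{1+\gamma-\eta\beta}{2\sqrt\gamma},\qquad E=\frac{\eta\beta}{(1-\gamma)\sin\phi}.$$
*MFL is safe on quadratics if $\tau\le\pi/\phi$ or $\tau\ge2\ln E/\ln(1/\gamma)$. It is unsafe if*
$$\frac{3\pi}{2\phi}\le\tau\le\frac{2\ln(E/5)}{\ln(1/\gamma)}.$$

Both propositions are proved in Appendix D. For fixed $\eta\beta\le1$ and $\gamma\to1$, the unsafe window starts at a bounded $\tau$ and ends at $(2+o(1))(1-\gamma)^{-1}\ln\frac1{1-\gamma}$. Communicating less often can therefore restore convergence.

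## VII. Example and Discussion

Take $\tau=4$ and $\gamma=0.9$, one of the settings used in the experiments of [3]. Then
$$S_4(x)=4-9.51x+5.8x^2-x^3,$$
so the exact threshold on quadratics is $\eta\beta\approx0.648$. Centralized MGD tolerates $3.8$.

For a concrete failure, take two scalar nodes with a common minimizer, $\eta Q_1=0.01$, $\eta Q_2=1$, and weights $3/4$ and $1/4$. Direct multiplication gives
$$R\approx\begin{pmatrix}0.7034&2.0603\\0.1976&0.2769\end{pmatrix},$$
which has spectral radius $1.163$. Over the same four steps, the rate is $0.81$ for either node alone, $0.81$ for centralized MGD, and $0.72$ for FL. This does not contradict the conditional bounds of [3]. It shows that $\eta\beta<1$ and $\gamma<1$ do not suffice on their own.

Proposition 1 also applies locally beyond quadratics. If $C^2$ losses share a minimizer $w^*$, then $R$ with $Q_i=\nabla^2F_i(w^*)$ is the Jacobian of the round map at $(w^*,0)$. Hence (6) gives local linear convergence.

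Our results concern exact gradients and full participation. We do not determine the quadratic criterion for $\eta\beta>1+\gamma$, or the exact threshold for general losses at a fixed $\tau$. The orbit in Proposition 3 starts with nonzero momentum.

## VIII. Conclusion

We have determined when MFL converges on all quadratic federations, over a range of step sizes that contains the range of its original analysis. The criterion is the sign of a partial sum of MGD iterates, and two scalar nodes already realize the worst case. We have also found the exact step size that protects every $\tau$ on general smooth strongly convex losses. In both classes this step size is of order $(1-\gamma)^2/\beta$, far below what FL or centralized MGD allows when $\gamma$ is close to one.

## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We drop the subscript $g$. Put $m_\pm=\xi\mp a_0$ and $f_\pm=\rho^2-m_\pm\alpha^\pm$. Note that $\Gamma=\rho^2-m_+m_->0$. From $b^2=1-\alpha^+\alpha^-$ we obtain
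$$f_+f_--\Gamma b^2=\rho^2\big[(c-\xi)^2-(a-a_0)^2+(1-\rho^{-2})\Gamma\big].$$
So $f_+f_->\Gamma b^2$ on $\mathcal I$. At $t=1$ we have $f_++f_-=2(\rho^2-\xi)+a_0g>0$. Since $\mathcal I$ is connected, both $f_\pm$ are positive on $\mathcal I$.

Suppose that $(y,q)$ is an eigenvector of $\bar K_g$ for $z$. Set $A^+=y^*\bar\alpha^+y$, $A^-=q^*\bar\alpha^-q$ and $B=y^*\bar bq$. Then
$$A^+-B=z\|y\|^2,\qquad B^*+A^-=z\|q\|^2 .$$
The imaginary parts give $\|y\|=\|q\|$, and we normalize both to $1$. It follows that
$$A^++A^-=2\xi,\qquad |B|^2=(A^+-z)(z-A^-)=\rho^2-A^+A^- .$$

Expand $B$ over the spectral projections of the $\Theta_i$. The bound $\Gamma b^2<f_+f_-$ and the Cauchy–Schwarz inequality give
$$\Gamma|B|^2<(\rho^2-m_+A^+)(\rho^2-m_-A^-).$$
However, the right side minus the left side equals
$$\rho^2(A^+-m_-)(A^--m_+)=-\rho^2(A^+-m_-)^2\le0,$$
because $m_++m_-=A^++A^-$. This is a contradiction. ∎

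*Proof of Lemma 3.* For real $z$, exchanging the block rows of $z-\bar K$ gives the symmetric matrix
$$\begin{pmatrix}\bar s_2&z-\bar c\\z-\bar c&-\bar s_1\end{pmatrix}.$$
For $g_1,g_2>0$, substitute $(X,Z)=(e_1+e_2,\;g_1e_1-g_2e_2)$. The congruent matrix has diagonal blocks $2g_1(z-\bar\alpha^+_{g_1})$ and $-2g_2(z-\bar\alpha^-_{g_2})$. Pairing a null vector $(e_1,e_2)$ with $(e_1,-e_2)$ cancels the off-diagonal blocks and gives
$$g_1\,e_1^{\mathsf T}(z-\bar\alpha^+_{g_1})e_1+g_2\,e_2^{\mathsf T}(z-\bar\alpha^-_{g_2})e_2=0. \tag{8}$$

For $z=-\rho$, choose $(g_1,g_2)=(g,g')$. Both forms are negative definite, so $e_1=e_2=0$.

For $z=\rho$, choose $(g_1,g_2)=(g_*,g)$. Then (8) gives $e_2=0$ and $e_1^{\mathsf T}(\rho-\bar\alpha^+_{g_*})e_1=0$. Thus every spectral component of $e_1$, for every $\Theta_i$, lies at a point $t<t_*$ where $\alpha^+_{g_*}=\rho$. By Lemma 1, $e_1^{\mathsf T}\bar b_{g_*}e_1<0$ unless $e_1=0$. But $e_2=0$ means that $q=0$ in the $g_*$ coordinates. The second block row of the eigenvalue equation then reads $\bar b_{g_*}e_1=0$. Hence $e_1=0$. ∎

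## Appendix B. Proof of Lemma 4

### Case $\rho\le2$

Take $g=g'=\omega(\pi)$, and let $t_j=\cos(j\pi/\tau)$. The zeros of $U$ are $t_1,\dots,t_{\tau-1}$.

**First, we show that $a_g$ is a Lipschitz function of $c$ on $[t_1,t_*]$.** We have $a_g=(t-t_1)U/\sin(\pi/\tau)$ and $c'=\tau U$. Therefore
$$r(t):=\frac{a_g'}{c'}=\frac{1+(t-t_1)U'/U}{\tau\sin(\pi/\tau)}=\frac{2+\sum_{j=2}^{\tau-1}\frac{t-t_1}{t-t_j}}{\tau\sin(\pi/\tau)} .$$
This function is nondecreasing for $t>t_2$, and $r(t_1)>0$. We check that $r(t_*)\le1$.

- For $\tau=2$, we have $r\equiv1$.
- For $\tau=3$, we have $t_*\le\cosh\ell\le5/4$. So the numerator is at most $2+3/7<3\sqrt3/2$.
- For $\tau\ge4$, we use $U'(t_*)/U(t_*)\le U'(1)/U(1)<\tau^2/3$ and $\tau^2(t_*-t_1)\le\cosh\ell-1+\pi^2/2<5.2$. The numerator is below $2.74$, and the denominator is at least $2\sqrt2$.

Thus $a_g=f(c)$ on $[t_1,t_*]$, where $f$ is nondecreasing and 1-Lipschitz on $[-1,\cosh\ell]$. Moreover, $f(-1)=0$ and $f(1)=g/2\ge\pi/2$. Extend $f$ by constants and choose $a_0=f(\xi)$. Then (4) holds on $[t_1,t_*]$.

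We also have
$$\Gamma\ge\tfrac\pi2a_0 . \tag{9}$$
Indeed, $a_0=0$ for $\xi\le-1$, and $\Gamma\ge a_0^2\ge a_0f(1)$ for $\xi\ge1$. For $|\xi|\le1$, the bound $a_0\le1+\xi$ gives $\Gamma\ge a_0(1-\xi+f(\xi))\ge a_0f(1)$.

**Next, we treat the points of $\mathcal I$ below $t_1$.** Write $\psi=\pi+u$ and $\nu=\omega/g_*\ge\psi/\ell$. The hypothesis says
$$-\cos u+\tfrac12(\nu-1/\nu)\sin u\le\rho\le2. \tag{10}$$
At $u=\pi/3$ we would have $\nu>6$, and the left side would exceed $2.02$. Since $\mathcal I$ is an interval, $u<\pi/3$ throughout. Also $\frac12(\nu-1/\nu)\ge1.49/\ell$, so (10) gives $\sin u\le2.1\,\ell$.

As $t$ decreases from $t_1$, the value $c$ increases from $-1$. The monotonicity of $r$ gives
$$a_g\le r(t_1)(1+c)\le f(c)\le1+c=\sin u\,\tan(u/2).$$
Since $\omega(\psi)/\psi$ is increasing, (2) gives $a_g\ge\sin u\,\ln(1+u/\pi)$. The function $\tan(u/2)-\ln(1+u/\pi)$ is increasing and is below $0.3$ at $\pi/3$. Hence
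$$0\le f(c)-a_g\le\epsilon:=0.63\,\ell .$$
By concavity, $1-\rho^{-2}\ge\ell$ for $\ell\le\ln2$. So $2\epsilon<\frac\pi2(1-\rho^{-2})$.

If $a_g\ge a_0$, then $a_g-a_0\le f(c)-f(\xi)\le|c-\xi|$, and (4) holds. Otherwise, $D=a_0-a_g$ satisfies $0<D\le a_0$ and $D\le|c-\xi|+\epsilon$. By (9),
$$D^2-(c-\xi)^2\le2\epsilon a_0<(1-\rho^{-2})\Gamma .$$
This proves (4). Finally, $0\le a_g\le1+c$ and $-1\le c<\rho$ on $\mathcal I$, which gives (5).

### Case $\rho>2$

Put $\Lambda=\sinh\ell$ and $\Delta=\rho-1$, and choose
$$g=6.1\,g_*,\qquad g'=3g_*,\qquad a_0=\tfrac32\Lambda=\tfrac34\Delta(1+1/\rho)\le\tfrac98\Delta .$$
By (2) and the hypothesis, every $G\ge1$ and every $t<1$ in $\mathcal I$ satisfy
$$a_{Gg_*}\le\begin{cases}G\ell s_1/2\le G\ell/2,&\sin\psi\ge0,\\ a_{g_*}/G\le(\rho+1)/G,&\sin\psi<0.\end{cases} \tag{11}$$

**First, we show that for $t<1$,**
$$-\tfrac12\Delta|\sin\psi|\le a_g\le2a_0 . \tag{12}$$
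The upper bound follows from (11), since $\Lambda\ge1.08\,\ell$ and $\Lambda\ge(\rho+1)/4$.

For the lower bound, suppose that $a_g<0$. It suffices to show that $\max\{\omega/g,\,g/\omega\}\le4\rho/5$, because
$$\frac12\Big(\frac{4\rho}5-\frac5{4\rho}\Big)\le\frac{\rho-1}2$$
by the arithmetic–geometric mean inequality. There are three possibilities.

- If $\sin\psi<0$, then $g>\omega>\pi$. So $g/\omega\le6.1\ell/\pi\le6.1\rho/(e\pi)<4\rho/5$.
- If $0<\psi<\pi$, then $\omega\le4$ and $g_*\ge4\tanh(\ell/4)$. So $\omega/g_*\le3+2\sqrt2<6.1$, which contradicts $a_g<0$.
- If $2\pi j<\psi<2\pi j+\pi$ with $j\ge1$, then $\omega>g$. Apply the hypothesis at $\psi'=2\pi j-\arccos(1/\rho)$. With $\nu'=\omega(\psi')/g_*$, it gives $\frac12(\nu'-1/\nu')\le\sqrt{\rho^2-1}$, so $\nu'<2\rho$. Moreover, $\psi'\ge\psi/2$, and $\phi\le\pi/2$ gives $\omega(\psi)/\omega(\psi/2)\le1+\sqrt2$. Hence $\omega/g\le2(1+\sqrt2)\rho/6.1<4\rho/5$.

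**Next, we verify (4).** Write $\xi=\rho\chi$ with $|\chi|<1$. The right side of (4) is $W+(1-\rho^{-2})a_0^2$, where
$$W=(c-\chi)^2+(\rho-1)(\rho+1-2c\chi).$$

For $t\ge1$, $W$ is decreasing in $\chi$, so $W\ge(\rho-c)^2\ge\Lambda^2$. Also $0<a_g\le a_g(t_*)=\frac12(6.1+1/6.1)\Lambda<3.132\Lambda$. Thus
$$(a_g-a_0)^2\le1.632^2\Lambda^2<\big(1+\tfrac{27}{16}\big)\Lambda^2\le W+(1-\rho^{-2})a_0^2 .$$

For $t<1$, the bound $2c\chi\le1+c^2$ gives $W\ge\Delta^2+\Delta\sin^2\psi$. We must show that $a_g^2-2a_0a_g+a_0^2/\rho^2<W$. By (12) and $2|\sin\psi|\le1+\sin^2\psi$, it suffices that
$$\tfrac14\Delta^2\sin^2\psi+\tfrac12a_0\Delta(1+\sin^2\psi)+a_0^2/\rho^2<\Delta^2+\Delta\sin^2\psi .$$
Both sides are affine in $\sin^2\psi$, so we check the endpoints. At $\sin^2\psi=0$, the left side is at most $(\frac9{16}+\frac{81}{256})\Delta^2<\Delta^2$. At $\sin^2\psi=1$, the inequality reduces to
$$a_0^2/\rho^2<\tfrac14(\rho+2-3/\rho).$$
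Its left side is below $9/16$, and its right side is above $5/8$.

**Finally, we verify (5).** For $t<1$, (12) gives $\alpha_g^+\ge-1-\Delta/2>-\rho$ and $\alpha_g^-\le1+\Delta/2<\rho$. For $t\ge1$, we have $\alpha_g^+\ge1$ and $\alpha_g^-\le\cosh\ell<\rho$. It remains to bound $\alpha^-_{g'}$, for which we use (11) when $t<1$.

- If $t\ge1$, then $\alpha_{g'}^-\ge1-\frac53\Lambda>-\rho$.
- If $\psi\le\pi/2$, then $\alpha_{g'}^-\ge-\frac32\ell>-\rho$.
- If $\psi>\pi/2$ and $\sin\psi\ge0$, then $s_1\le2/\pi$, so $\alpha^-_{g'}\ge-1-\ell>-\rho$.
- If $\sin\psi<0$, then $\alpha^-_{g'}\ge-1-(\rho+1)/3>-\rho$. ∎

## Appendix C. Proof of Proposition 3

**Part 1.** Let $(w,v)$ be the difference of two states at the same node. Let $G$ be $\eta$ times the difference of the corresponding gradients. Define
$$V=\|(1-\gamma)w+\gamma v\|^2+\gamma\|v\|^2 .$$
Expanding (1) shows that one local step decreases $V$ by
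$$\gamma(1-\gamma^2)\Big\|v+\frac G{1-\gamma}\Big\|^2+\frac{1+\gamma}{1-\gamma}\big(x_G\langle G,w\rangle-\|G\|^2\big).$$
Let $\mu>0$ be a common strong convexity constant. Cocoercivity gives $\|G\|^2\le\eta\beta\langle G,w\rangle$, so the last bracket is at least $(x_G-\eta\beta)\eta\mu\|w\|^2$. Since $\|G\|\le\eta\beta\|w\|$, the decrease is at least a fixed positive multiple of $V$.

Hence all local steps contract the same norm $\sqrt V$. So does the round map, and Banach's fixed point theorem applies.

**Part 2.** Let $\zeta=e^{i\pi/\tau}$ and $\chi=1+\gamma-\zeta-\gamma/\zeta$. A direct computation gives
$$\frac{|\chi|^2}{\operatorname{Re}\chi}=x_G+\frac{4\gamma}{1+\gamma}\Big(1-\cos\frac\pi\tau\Big)<\eta\beta .$$
This means that $|\chi/\eta-\beta/2|<\beta/2$. Take the polynomials $P_j$ with $\lambda=1$, and choose $m$ near $\beta/2$ with two properties:

- $|\chi/\eta-m|<\min\{m,\beta-m\}$;
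- the numbers $0$ and $\pm(1-P_j(\eta m))$, $1\le j<\tau$, are all distinct.

The second requirement excludes only finitely many $m$, because $P_j$ has degree $j$.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. The real-linear map $Z_jz=(\chi/\eta-m)\zeta^{2j}\bar z$ is symmetric and has norm $|\chi/\eta-m|$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set
$$G_j(u,z)=\tfrac12\langle z,Z_jz\rangle\,\varphi\big(\varepsilon\ln\|(u,z)\|\big).$$
This function has compact support. It equals $\frac12\langle z,Z_jz\rangle$ on the ball of radius $e^{1/\varepsilon}$, and its Hessian has norm at most $\|Z_j\|+O(\varepsilon)$.

With $u_j=C(1-P_j(\eta m))$, define
$$F_\pm=\frac m2\big((u\mp C)^2+|z|^2\big)+G_0(u,z)+\sum_{j=1}^{\tau-1}\big[G_j(u-u_j,z)+G_j(u+u_j,z)\big].$$
Choose $\varepsilon$ small, and then $C$ so large that the supports are disjoint. Both losses are then strongly convex and $\beta$-smooth, and their difference is linear.

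Start from $w=(0,1)$ and $v=(0,1-\zeta^{-1})$. At $(\pm u_j,\zeta^j)$, the gradient of $F_\pm$ is $(\pm m(u_j-C),\,\chi\zeta^j/\eta)$. By induction, node $\pm$ is at $(\pm u_j,\zeta^j)$ after $j\le\tau$ steps. Aggregation cancels the first coordinates of both the model and the momentum. Since $\zeta^\tau=-1$, the round maps the initial state to its negative. The losses are even in $z$, so the next round maps it back. ∎

## Appendix D. Proofs of Propositions 4 and 5

Take $\lambda=1$, so that $\rho=\gamma^{-\tau/2}$. For $(1-\sqrt\gamma)^2<x\le1+\gamma$, put $\nu=\omega/g_*=\tan(\phi/2)/\tanh(\sigma/2)$. This quantity increases with $x$ and does not depend on $\tau$. The half-angle formulas give
$$x=\frac{(1+\nu^2)(1-\gamma)^2}{(1+\sqrt\gamma)^2+\nu^2(1-\sqrt\gamma)^2},\qquad E(x):=\frac{\nu+1/\nu}2=\frac{x}{(1-\gamma)\sin\phi}. \tag{13}$$
By Lemma 1, $S_\tau(x)<0$ holds exactly when $x$ lies in this range and
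$$\gamma^{\tau/2}\big[\cos\psi-\tfrac12(\nu-1/\nu)\sin\psi\big]>1. \tag{14}$$
This requires $\psi>\pi$ and $\nu>1$. The bracket is at most $E(x)$, which is increasing for $\nu\ge1$.

*Proof of Proposition 4, part 1.* With $y=1-x$, we have $S_1=1$, $S_2=1+y$, and
$$S_3=(1-\gamma)+(1+\gamma)y+y^2,$$
$$S_4=(1-\gamma-\gamma^2)+(1-\gamma+\gamma^2)y+(1+2\gamma)y^2+y^3 .$$
These are all nonnegative on $[0,1]$ exactly when $1-\gamma-\gamma^2\ge0$. Otherwise $S_4$ is negative at some $x<1$.

Now let $\tau\ge5$ and $\gamma\le(\sqrt5-1)/2$. For $x\le1$ with $\nu>1$, the left side of (14) is at most
$$\gamma^{5/2}E(1)=\frac{\gamma^{5/2}}{(1-\gamma)\sqrt{1-\gamma/4}}<0.86 .$$
Proposition 1 gives the claim.

*Part 2.* Since $\nu\ge\phi/\sigma$, we have $\gamma^{\tau/2}=e^{-\psi\sigma/\phi}\le e^{-\psi/\nu}$. So (14) implies that
$$\Phi(\nu,\psi):=e^{-\psi/\nu}\big[\cos\psi-\tfrac12(\nu-1/\nu)\sin\psi\big]>1 .$$
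We have $\Phi(\nu,0)=1$ and
$$\partial_\psi\Phi=-\tfrac12(\nu+1/\nu)\,e^{-\psi/\nu}\big(\cos\psi+\nu^{-1}\sin\psi\big).$$
The largest local maximum with $\psi>0$ is therefore at $\psi=2\pi-\arctan\nu$. Its value is the left side of (7), which increases with $\nu$. Hence (14) fails for every $\tau$ when $\nu\le\nu_*$.

Conversely, fix $\nu>\nu_*$ and let $\gamma\to1$. Then $\phi\to0$ and $\phi/\sigma\to\nu$. For $\tau=\lfloor(2\pi-\arctan\nu)/\phi\rfloor$, the left side of (14) tends to $\Phi(\nu,2\pi-\arctan\nu)>1$. By (13), $x/(1-\gamma)^2\to(1+\nu^2)/4$. Together with Proposition 1, the two directions give the limit. ∎

*Proof of Proposition 5.* By (13), the lower bound on $\eta\beta$ means that $\nu\ge1$ at $x=\eta\beta$. If $\tau\phi\le\pi$ or $\gamma^{\tau/2}E\le1$, then (14) fails for every $x\le\eta\beta$. So these values of $\tau$ are safe.

Now suppose that $\tau\phi\ge3\pi/2$ and that the triple is safe. Let $\psi'\le\tau\phi$ be the largest number of the form $2\pi j-\pi/2$, and let $\nu'$ be the corresponding value of $\nu$. Then $\psi'\ge3\tau\phi/7$. Since $\theta\le\tan\theta\le4\theta/\pi$ on $[0,\pi/4]$, we get $\nu\le3\nu'$.

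The failure of (14) at $\psi'$ gives $\frac12(\nu'-1/\nu')\le\rho$, so $\nu'\le(1+\sqrt2)\rho$. Therefore $E\le(\nu+1)/2<5\rho$. This is equivalent to $\tau>2\ln(E/5)/\ln(1/\gamma)$, which proves the claim. ∎
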